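# The Variance Term in Combining Regression Procedures: Sharp Bounds under Standardized Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bound of Yang (2001) for Adaptive Regression by Mixing (ARM) charges each candidate procedure for the error of its variance estimator. We determine how far any method of combining finitely many procedures can reduce this charge. The loss is the squared error in units of the local noise level, truncated at one.

Let the errors have a regular symmetric unimodal density, such as the normal, $t$ or double-exponential. Suppose that one of $J$ candidates has loss at most $a$ and locates the noise level within a factor $\kappa$ outside a set of probability $v$. With $\alpha\le1/10$ and $r=n^{-1}\log(J/\alpha)\le1$, the smallest loss that can be guaranteed with probability $1-\alpha$ is of order
$$a+r+\min\Big\{v+\sqrt{\kappa r(a+r)},\ r^{1/2}(a+r)^{1/4}\Big\}.$$
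A simple algorithm attains it without knowing $a$, $v$ or $\kappa$. In particular, when the variance function is arbitrary and unknown, the optimal penalty in an oracle inequality with a large enough leading constant is $r^{2/3}$.

With a leading constant close to one, the variance term cannot be reduced at all. For normal, double-exponential or finite-variance $t$ errors, bounded regression functions and noise levels in $[1,2]$, the minimax expected regret is of order $n^{-1}\log J+\|\sigma^2-\hat\sigma^2\|^2$.

**Keywords:** Aggregation, heteroscedasticity, minimax lower bound, oracle inequality.

## 1 Introduction

This paper asks how well one must estimate the variance function in order to combine estimators of the regression function. The model is that of Yang (2001):
$$Y=f(X)+\sigma(X)\varepsilon,$$
where $\varepsilon$ is independent of $X$ and has density $h$. Given candidates $(\hat f_j,\hat\sigma_j)$, $1\le j\le J$, his Theorem 1 and Corollary 1 bound the squared $L_2(P_X)$ risk of an averaged form of ARM by a multiple of
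$$\min_j\Big\{E\|f-\hat f_j\|^2+\frac{\log J}{n}+E\|\sigma^2-\hat\sigma_j^2\|^2\Big\}.\tag{1}$$
The multiple depends on a bound for the regression functions and on bounds $\underline\sigma\le\sigma\le\overline\sigma$.

The first two terms are unavoidable (see Tsybakov (2003) for the second). In unweighted $L_2$ loss, later aggregation methods do without the third, under boundedness or tail conditions. Examples are Juditsky, Rigollet and Tsybakov (2008), Audibert (2007, 2009) and Høgsgaard, Rebeschini and Wegel (2026). That loss, however, gives no credit for greater accuracy where the observations are more accurate.

The proof of (1) works with a finer criterion. It bounds a Hellinger distance by the standardized errors $(f-\hat f_j)/\sigma$ and $\hat\sigma_j/\sigma-1$, and then converts to $L_2$. We study the corresponding loss
$$\ell(f,g)=\int\min\Big\{1,\frac{(f-g)^2}{\sigma^2}\Big\}\,dP_X.\tag{2}$$
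For the densities considered here, $\ell$ is equivalent to the squared Hellinger distance between the laws of $(X,Y)$ under $(f,\sigma)$ and $(g,\sigma)$. All our lower bounds concern this loss.

Two general approaches to (2) are available. Converting an $L_2$ inequality costs a factor $(\overline\sigma/\underline\sigma)^2$. Hellinger selection among the fitted distributions, as in Baraud, Birgé and Sart (2017), avoids that factor but retains an additive variance term. We obtain three conclusions.

1. If a large leading constant is allowed, the variance term can be capped at $r^{1/2}(a+r)^{1/4}$, where $a$ is the candidate's loss and $r=n^{-1}\log(J/\alpha)$. The constant depends only on $h$. Below the cap, no method can reduce the term uniformly over variance functions (Theorems 1 and 2).
2. If one knows only that $1\le\sigma\le\kappa$, the optimal penalty for such a leading constant is $\min\{\kappa r,r^{2/3}\}$ (Corollary 1).
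3. If the leading constant is close to one, the last two terms of (1) give the exact order of the regret, even when $1\le\sigma\le2$. We prove this for normal, double-exponential and finite-variance $t$ errors (Theorem 3).

The closest earlier work concerns a common mean observed with unknown, unequal variances. Chierichetti, Dasgupta, Kumar and Lattanzi (2014) and Liang and Yuan (2020) proved lower bounds by hiding a few accurate observations among many noisy ones. Compton and Valiant (2024) showed that about $n^{1/4}$ accurate observations suffice, using a median-type test to control the noise in a local test. We use both ideas. Han, Shetty and Shkrob (2026) give an empirical Bayes treatment, and Compton and Schramm (2026) study heteroscedastic linear regression.

When $a=0$ and there is no variance information, our rate is $r^{3/4}$. This is the counterpart of the $n^{1/4}$ threshold, and we do not claim that exponent as new. In combining procedures, however, every candidate may be wrong. Simply replacing $r$ by $a+r$ would give $(a+r)^{3/4}$, which is much larger than $a$ whenever $a$ is small. Our contribution is the exact dependence on the errors of the candidate and of its variance estimator. As in Balakrishnan, Kennedy and Wasserman (2023), we treat these preliminary estimators as black boxes of given accuracy.

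Section 2 describes the algorithm, and Section 3 gives its risk bound and the matching lower bound. Section 4 treats leading constants close to one. Section 5 concludes, and Section 6 contains the proofs.

## 2 An algorithm based on pairwise comparisons

We assume $0<\sigma(x)<\infty$ and impose the following condition on the errors.

**Condition H.** The density $h$ is even, nonincreasing on $[0,\infty)$ and Lipschitz, and it has finite Fisher information. In addition, one of the following holds:

* (H1) $\int_0^\infty u^{-1}|h'(u)|\,du<\infty$;
* (H2) for some $\beta>0$, $|h'|\ge\beta$ almost everywhere on $(0,\beta)$.

The normal, logistic and $t$ densities satisfy (H1). The double-exponential density satisfies (H2). Put $p=1$ under (H1) and $p=2$ under (H2), and let
$$\psi(u)=\frac{u}{(1+u^2)^p}.$$
The algorithm uses nothing about $h$ except $p$.

There are $2n$ i.i.d. observations and $J\ge2$ procedures. Fix $0<\alpha\le1/10$ and put $r=n^{-1}\log(J/\alpha)$.

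**Step 1.** From the first $n$ observations, obtain candidates $f_1,\dots,f_J$ and nonnegative functions $\tau_1,\dots,\tau_J$. We call $\tau_j$ a *floor*: it is a guess at a lower bound for $\sigma$. Possible choices are $\hat\sigma_j/2$, a known bound $\underline\sigma$, or $0$. Write $P_n$ for the average over the remaining $n$ observations.

**Step 2.** For each ordered pair $(j,k)$ and each $\tau\in\{0,\tau_j\}$, define the functions
$$\delta=\frac{f_j-f_k}{2},\qquad m=\frac{f_j+f_k}2,\qquad \omega=\sqrt{\delta^2+\tau^2},\qquad w=\frac\delta\omega.$$
Evaluating them at $X$, put
$$T=w\,\psi\Big(\frac{Y-m}{\omega}\Big),\qquad S=w\,\mathrm{sign}(Y-f_k).$$
Where $\delta=0$, set $w=T=S=0$.

**Step 3.** Compute two measures of evidence against $f_k$:
$$\hat T=P_nT-5\sqrt{r\,P_nT^2},\qquad \hat S=\frac{(P_nS)^2}{P_nw^2+r}.$$
Let $U_k$ be the largest of these numbers over all $j$ and both choices of $\tau$.

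**Step 4.** Choose $\hat k$ to minimize $U_k$, and return $\hat f=f_{\hat k}$.

For $p=1$ and $\tau=0$,
$$T=\frac12\cdot\frac{(Y-f_k)^2-(Y-f_j)^2}{(Y-f_k)^2+(Y-f_j)^2}.$$
In expectation, this ratio supplies the weight $\sigma^{-2}$, up to constants and truncation, although $\sigma$ is never estimated. Its variance can be much larger than its mean. The sign statistic keeps that variance under control.

## 3 A general theory

Except in Corollary 2, we condition on the first half of the data, so that candidates and floors are fixed functions. The letters $c$ and $C$ denote positive constants that depend only on $h$ and may change from line to line.

We measure the quality of a floor by
$$v_j(\kappa)=P_X\{x:\sigma(x)\notin[\tau_j(x),\kappa\tau_j(x)]\},\qquad\kappa\ge1,$$
and define
$$\Psi(a,v,\kappa)=a+r+\min\Big\{v+\sqrt{\kappa r(a+r)},\ r^{1/2}(a+r)^{1/4}\Big\}.$$

**Theorem 1:** Assume Condition H. For all $P_X$, $f$, $\sigma$, candidates and floors, with probability at least $1-\alpha$,
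$$\ell(f,\hat f)\le C\min_j\inf_{\kappa\ge1}\Psi\big(\ell(f,f_j),v_j(\kappa),\kappa\big).$$

No boundedness of $f$, $f_j$, $\sigma$ or $1/\sigma$ is required. The next theorem shows that every part of the bound is needed.

**Theorem 2:** Assume Condition H and $r\le1$. Let $a,v\in[0,1]$ and $\kappa\ge1$, and let $X$ be uniform on $[0,1]$. There are $J$ candidates and floors with the following property. For every estimator $\hat g$ based on $n$ observations, there are $f$, $\sigma$ and $j$ such that $\ell(f,f_j)\le a$, $v_j(\kappa)\le v$ and
$$\Pr\{\ell(f,\hat g)\ge c\,\Psi(a,v,\kappa)\}>\alpha.$$
In these examples $f$ and the candidates are bounded by one, and $\sigma$ takes at most two values. When $v=0$, the floors equal $1$ and $1\le\sigma\le\kappa$.

**Remarks:**

1. The estimator $\hat g$ may use $h$, $a$, $v$ and $\kappa$, and it need not be a combination of the candidates. The candidates are deterministic, so the lower bound is not caused by data splitting. Giving $\hat g$ all $2n$ observations changes only $c$.

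2. Fix $J$ and $\alpha$, and suppose that nothing is known about $\sigma$. A best-candidate rate $n^{-\gamma}$ can always be retained if $\gamma\le2/3$. For $2/3<\gamma\le1$, the best guarantee is $n^{-1/2-\gamma/4}$. Thus $n^{-4/5}$ becomes $n^{-7/10}$. The examples that force this loss have a ratio $\overline\sigma/\underline\sigma$ that grows with $n$.

**Corollary 1:** Assume Condition H and $r\le1$. If $1\le\sigma\le\kappa$ and the floors equal $1$, then with probability at least $1-\alpha$,
$$\ell(f,\hat f)\le C\Big(\min_j\ell(f,f_j)+\min\{\kappa r,r^{2/3}\}\Big).$$
The bound with penalty $r^{2/3}$ holds for arbitrary $\sigma$ and arbitrary floors.

Conversely, let $K\ge1$. Suppose that a method guarantees loss at most $K\min_j\ell(f,f_j)+\xi$ with probability at least $1-\alpha$, for all $P_X$, $f$, candidates and $1\le\sigma\le\kappa$. Then
$$\xi\ge cK^{-1}\min\{\kappa r,r^{2/3}\}.$$

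**Proof:** Put $b=a+r$. The upper bounds follow from $\sqrt{\kappa rb}\le b+\kappa r$ and $r^{1/2}b^{1/4}\le b+r^{2/3}$.

For the converse, let $z=\min\{\kappa r,r^{2/3}\}$ and $0<\epsilon\le1$. Then $\Psi(\epsilon^2z,0,\kappa)\ge\epsilon z$. Theorem 2 gives $\xi\ge(c\epsilon-K\epsilon^2)z$, where we may assume $c\le1$. Take $\epsilon=c/(2K)$. ∎

We next state the bound in the form of (1), with expectations taken over all the data.

**Corollary 2:** Assume Condition H and $n\ge10$. Use $\tau_j=\hat\sigma_j/2$ and $\alpha=1/n$, so that $r=n^{-1}\log(nJ)$. Put
$$a_j=E\,\ell(f,f_j),\qquad u_j=E\int\min\{1,(\hat\sigma_j/\sigma-1)^2\}\,dP_X.$$
Then
$$E\,\ell(f,\hat f)\le C\min_j\Big[a_j+r+\min\big\{u_j,\ r^{1/2}(a_j+r)^{1/4}\big\}\Big].$$

**Proof:** Markov's inequality gives $Ev_j(4)\le4u_j$. Apply Theorem 1 with $\kappa=4$, and use $\ell\le1$ and the concavity of $\Psi$ in $(a,v)$. ∎

The term $\log(nJ)$ here cannot be replaced by $\log J$. That would give risks $O(n^{-3/4})$ and $O(n^{-2/3})$, respectively, in the two situations of the following proposition.

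**Proposition 1:** Assume Condition H, and let $X$ be uniform on $[0,1]$. There are constant candidates $f_1,f_2$ with the following property. Suppose that an estimator has risk $O(n^{-7/10})$ when $f=f_1$, uniformly over constant $\sigma$. Then, for all large $n$, its risk is at least $cn^{-2/3}\sqrt{\log n}$ at some $(f,\sigma)$ with $\ell(f,f_2)\le n^{-2/3}$.

## 4 Risk bounds with leading constant close to one

We now fix the constants in Yang's boundedness assumption. Let $\mathcal Q(v)$ consist of all $P_X$, $f$, $\sigma$, candidates $f_1,\dots,f_J$ and scale estimates $\hat\sigma$ such that
$$|f|,|f_j|\le\tfrac12,\qquad 1\le\sigma,\hat\sigma\le2,\qquad\|\sigma^2-\hat\sigma^2\|^2\le v.$$
An estimator is given the candidates, $\hat\sigma$ and $n$ observations. Clipping it to $[-\frac12,\frac12]$ cannot increase its loss. After clipping, the truncation in (2) is inactive, and $\ell$ is the usual weighted least squares loss.

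**Theorem 3:** Let $h$ be normal, double-exponential, or $t$ with more than two degrees of freedom. For $2\le J\le e^n$, $0\le v\le1$ and $1\le K\le1+c$,
$$c\Big(\frac{\log J}n+v\Big)\le\inf_{\hat g}\sup_{\mathcal Q(v)}\Big\{E\,\ell(f,\hat g)-K\min_j\ell(f,f_j)\Big\}\le C\Big(\frac{\log J}n+v\Big).$$
The upper bound needs only $E\varepsilon=0$ and $E\varepsilon^2<\infty$. For normal and double-exponential errors, the lower bound remains true under the stronger restriction $\|\sigma^2-\hat\sigma^2\|_\infty^2\le v$.

**Remark:** The term $v$ does not decrease with $n$, so no amount of validation data makes up for a poor variance estimate. Some restriction on $K$ is necessary. For $K\ge4$, an unweighted $L_2$ inequality with leading constant one removes the term.

The upper bound uses a separate estimator built from familiar ideas. These are two-point aggregates with a negative quadratic remainder (Audibert (2007); Liang, Rakhlin and Sridharan (2015)), median-of-means comparisons (Mendelson (2019)), and absorption of a nuisance error by strong convexity (Foster and Syrgkanis (2023)).

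The main point of Theorem 3 is the lower bound. It rests on the non-identifiability of location-scale mixtures, which in the normal case goes back to Teicher (1960). We need compactly supported mixing distributions with different precision-weighted means, and we obtain them from a differential equation satisfied by the error family.

## 5 Conclusion

Under standardized loss, the variance term of ARM reflects a limitation of all methods of combining. For the three error families of Theorem 3, it is needed in full when the leading constant is close to one. Under Condition H and with a larger leading constant, it can be capped at $r^{1/2}(a+r)^{1/4}$, and at no smaller order. Over arbitrary variance functions, variance estimation can therefore be dispensed with exactly when the best candidate's loss is at least of order $r^{2/3}$. We have not treated asymmetric errors in Theorems 1 and 2, or countable lists with prior weights.

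## 6 Proofs of the results

Write $\langle z\rangle=\min\{1,|z|\}$, which is subadditive, and $h_s(y)=h(y/s)/s$. Let $P$ denote expectation over one observation, and let $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Finite Fisher information gives
$$d_H^2\big(h,h(\cdot-t)\big)\le Ct^2.\tag{3}$$

**Lemma 1:** The function $G(t,s)=E\psi(t+s\varepsilon)$ is odd in $t$. For $s>0$,
$$0\le G(t,s)\le\frac{Ct}{1+s^2}\quad(t\ge0),\qquad G(t,s)\ge\frac{ct}{1+s^2}\quad(0\le t\le2).$$
Also, $E\psi^2(t+s\varepsilon)\le C/(1+s)$ for all $t$.

**Proof:** Oddness follows from symmetry. The last claim follows from $|\psi|\le1$ and $E\psi^2(t+s\varepsilon)\le s^{-1}h(0)\int\psi^2$.

Let $t\ge0$. Writing $h_s(y)=\int_{|y|}^\infty s^{-2}|h'(z/s)|\,dz$ gives
$$G(t,s)=s^{-2}\int_0^\infty Q(z,t)\,|h'(z/s)|\,dz,\qquad Q(z,t)=\int_{|z-t|}^{z+t}\psi(u)\,du\ge0.$$
Since $|\psi'|\le1$, we have $G(t,s)\le t$. For the upper bound it remains to show $G(t,s)\le Ct/s^2$.

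If $p=1$, then $Q(z,t)\le\log\{(z+t)/|z-t|\}$, so $\int_0^{2t}Q\,dz\le Ct$. For $z\ge2t$ we have $Q(z,t)\le4t/z$. Use the boundedness of $h'$ on the first range and (H1) on the second. If $p=2$, then
$$\int_0^\infty Q(z,t)\,dz=2\int_0^\infty\psi(u)\min\{u,t\}\,du\le t,$$
and the boundedness of $h'$ suffices.

For $t\le2$ we have $Q(z,t)\ge2zt\{1+(z+2)^2\}^{-p}\ge czt(1+z^2)^{-p}$. Hence
$$G(t,s)\ge ct\int_0^\infty\frac{u\,|h'(u)|}{(1+s^2u^2)^p}\,du.$$
If $p=1$, use $1+s^2u^2\le(1+s^2)(1+u^2)$. If $p=2$, restrict the integral to $u<\beta/(1+s)$ and use (H2). ∎

**Proof of Theorem 1:** We may assume $r\le1$, since $\ell\le1$. Put
$$e_k=\langle(f-f_k)/\sigma\rangle,\qquad \ell_k=Pe_k^2=\ell(f,f_k).$$
For a triple $(j,k,\tau)$ from Step 2, put
$$d=\langle\delta/\sigma\rangle,\qquad W=Pw^2,\qquad V=P(|w|d).$$

*Moments of $T$.* Where $\delta\ne0$, Lemma 1 gives
$$E(T\mid X)=w\,G\Big(\frac{f-m}\omega,\frac\sigma\omega\Big)=\Lambda\,\frac{\delta(f-m)}{\delta^2+\tau^2+\sigma^2},$$
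where $0\le\Lambda\le C$, and $\Lambda\ge c$ when $|f-m|\le2\omega$.

Since $f-f_k=(f-m)+\delta$ and $f-f_j=(f-m)-\delta$, we have
$$-(f-f_j)^2\le4\delta(f-m)\le(f-f_k)^2.$$
Together with $|T|\le1$, this yields
$$-Ce_j^2\le E(T\mid X)\le Ce_k^2.$$

Now consider a point where $\tau\le\sigma$. If $|f-f_j|\le|\delta|/2$, then $\delta(f-m)\ge\delta^2/2$ and $|f-m|\le2\omega$, so $E(T\mid X)\ge cd^2$. Otherwise $d\le2e_j$. In both cases $E(T\mid X)\ge cd^2-Ce_j^2$.

Lemma 1 also gives
$$E(T^2\mid X)\le\frac{Cw^2\omega}{\omega+\sigma}=\frac{C|w||\delta|}{\omega+\sigma}\le C|w|d.$$
These inequalities are trivial where $\delta=0$. Integrating them, we obtain
$$c\,P\big(d^2\mathbf 1_{\{\tau\le\sigma\}}\big)-C\ell_j\le PT\le C\ell_k,\qquad PT^2\le CV.\tag{4}$$

*Moments of $S$.* The function $F(z)=E\,\mathrm{sign}(z+\varepsilon)$ has the sign of $z$. It satisfies $|F(z)|\ge c\langle z\rangle$ and $|F(z)-F(z')|\le C\langle z-z'\rangle$. We have $E(S\mid X)=wF((f-f_k)/\sigma)$. Compare the argument of $F$ first with $0$ and then with $2\delta/\sigma$. By the Cauchy–Schwarz inequality,
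$$|PS|\le C\sqrt{W\ell_k},\qquad PS\ge cV-C\sqrt{W\ell_j}.\tag{5}$$

*Sampling error.* There are at most $2J^2$ triples. For each of them, apply Bernstein's inequality to the four variables $\zeta=T,T^2,S,w^2$, all bounded by one in absolute value. Outside an event of probability $16J^2e^{-6nr}\le\alpha$, all of them satisfy
$$|P_n\zeta-P\zeta|\le\sqrt{12rP\zeta^2}+4r.$$
We assume these inequalities from now on. For $\zeta=T^2$ or $w^2$ they imply
$$\tfrac12P\zeta-10r\le P_n\zeta\le\tfrac32P\zeta+10r.$$
Thus $|P_nT-PT|\le5\sqrt{rP_nT^2}+20r$, and by (4),
$$PT-C\sqrt{rV}-Cr\le\hat T\le PT+20r.\tag{6}$$
Similarly,
$$c(W+r)\le P_nw^2+r\le C(W+r),\qquad|P_nS-PS|\le C\sqrt{r(W+r)}.\tag{7}$$

*The selected candidate.* The upper bounds in (4)–(6), together with (7), show that $U_k\le C(\ell_k+r)$ for every $k$. Fix $j$ and put $b=\ell_j+r\le2$. Then $U_{\hat k}\le U_j\le Cb$.

Consider either of the two triples $(j,\hat k,\tau)$. From $\hat S\le Cb$, (5) and (7),
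$$V\le C\sqrt{b(W+r)}.\tag{8}$$
From $\hat T\le Cb$, (4), (6) and $e_{\hat k}\le e_j+2d$,
$$\ell_{\hat k}\le C\big\{b+P_X(\tau>\sigma)+\sqrt{rV}\big\}.\tag{9}$$

First take $\tau=0$. Since $W\le1$, (8) gives $V\le C\sqrt b$. By (9),
$$\ell_{\hat k}\le C(b+r^{1/2}b^{1/4}).$$

Next take $\tau=\tau_j$, fix $\kappa\ge1$ and write $v=v_j(\kappa)$. Where $\tau\le\sigma\le\kappa\tau$, we have $|w|\le\langle\delta/\tau\rangle\le\kappa d$. Hence $W\le\kappa V+v$. Now (8) gives $V^2\le Cb(\kappa V+v+r)$, and so $V\le C(\kappa b+v)$. By (9),
$$\ell_{\hat k}\le C\big(b+v+\sqrt{\kappa rb}\big).$$
Both bounds hold on the same event for all $j$ and $\kappa$. ∎

For the lower bounds, $X$ is uniform on $[0,1]$ and we choose $(f,\sigma)$ at random. Let $\nu_x$ be a distribution of pairs $(t,s)$ with $s>0$. Assume that it is constant in $x$ on the dyadic intervals of some level.

Divide $[0,1]$ into $N$ finer dyadic cells of equal length. Independently on each cell, let $(f,\sigma)$ equal a constant pair drawn from $\nu_x$. Let $P_\nu$ be the law of $(X,t+s\varepsilon)$ when $(t,s)$ is drawn from $\nu_X$, and put
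$$\ell_\nu(g)=\int_0^1\!\!\int\Big\langle\frac{t-g(x)}s\Big\rangle^2\nu_x(dt,ds)\,dx.$$

**Lemma 2:** The marginal law of the sample is within $n^2/N$ of $P_\nu^n$ in total variation. For every estimator $\hat g$,
$$E|\ell(f,\hat g)-\ell_\nu(\hat g)|\le n/N+N^{-1/2}.$$

**Proof:** The two laws agree on the event that the design points fall in distinct cells. This event has probability at least $1-n^2/N$.

Given the sample, the pairs on unvisited cells are independent and retain their original distributions. Each such cell contributes a term in $[0,1/N]$ to $\ell(f,\hat g)$, whose conditional mean is its contribution to $\ell_\nu(\hat g)$. The sum of these terms has conditional variance at most $1/N$. The visited cells have total length at most $n/N$. ∎

Let $\theta_1,\dots,\theta_J$ be the first $J$ Rademacher functions on $[0,1]$. They take the values $\pm1$, and any two differ on a set of measure $1/2$.

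**Lemma 3:** Under hypothesis $j$, let the $n$ observations be i.i.d., with $Y$ having density $g_{\theta_j(x)}$ given $X=x$. Suppose that
$$H:=d_H^2(g_+,g_-)\le\min\Big\{1,\frac{\log(J/\alpha)}{100n}\Big\}.$$
Then every rule for identifying $j$ has error probability greater than $\alpha$ under some hypothesis.

**Proof:** If $J\le1/\alpha$, apply Le Cam's inequality to two of the hypotheses. The larger error probability is at least
$$\tfrac14(1-H/2)^{2n}\ge\tfrac14e^{-2nH}\ge\tfrac14\alpha^{1/25}>\alpha.$$

If $J>1/\alpha$, give $j$ the uniform distribution. Fix $x$, let $\pi$ be the probability that $\theta_j(x)=1$, and put $\bar g=\pi g_++(1-\pi)g_-$. Bound Kullback–Leibler divergences by chi-squared divergences. The information between $j$ and $Y$, given $X=x$, is then at most
$$\pi(1-\pi)\int\frac{(g_+-g_-)^2}{\bar g}\le\int\frac{(g_+-g_-)^2}{g_++g_-}\le2H.$$
The whole sample therefore carries information at most $2nH\le(\log J)/25$. Since $J>10$, Fano's inequality gives an error probability greater than $1/2$. ∎

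**Proof of Theorem 2:** Put $b=a+r\le2$. Choose $0<\Delta_0\le1/2$ with $h(\Delta_0)\ge h(0)/2$. For $s\ge2$ and $0<\Delta\le\Delta_0$,
$$h(y\pm\Delta)\le2h(y/s)=2s\,h_s(y).\tag{10}$$
Indeed, if $|y|\ge2\Delta$, then $|y\pm\Delta|\ge|y|/s$. Otherwise $h(y/s)\ge h(0)/2$.

*A family with two noise levels.* Let
$$2\le s\le\frac3{\sqrt b},\qquad\Delta=c_0s\sqrt b,\qquad0<q\le q_s:=\sqrt{\frac r{s^3b}}<\frac12,$$
where $c_0\le\Delta_0/3$ is a small constant. Put $\eta=1$ if $a<r$, and $\eta=0$ otherwise.

The candidates are $f_j=\Delta\theta_j$. Under hypothesis $j$, let $\nu_x$ give probability $q$ to $(f_j(x),1)$ and probability $1-q$ to $(\eta f_j(x),s)$. When $\eta=0$, the noisy cells are thus centred midway between the two candidate values. Every realization satisfies
$$\ell(f,f_j)\le(1-\eta)\Delta^2/s^2=(1-\eta)c_0^2b\le a.$$

The laws $P_\nu$ have the form in Lemma 3, with
$$g_\pm(y)=(1-q)h_s(y\mp\eta\Delta)+q\,h(y\mp\Delta).$$
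Let $\tilde g_\pm$ be the same densities with $\eta=0$. By convexity and (3), $d_H^2(g_\pm,\tilde g_\pm)\le C\eta\Delta^2/s^2$. By (10) and (3),
$$d_H^2(\tilde g_+,\tilde g_-)\le q^2\int\frac{\{h(y-\Delta)-h(y+\Delta)\}^2}{4(1-q)h_s(y)}\,dy\le4q^2s\,d_H^2\big(h(\cdot-\Delta),h(\cdot+\Delta)\big)\le Cq^2s\Delta^2.$$
Since $\eta b\le2r$, the triangle inequality gives
$$d_H^2(g_+,g_-)\le Cc_0^2(r+\eta b)\le r/100$$
when $c_0$ is small enough.

Given $\hat g$, let $\hat\jmath$ minimize $\int\langle\hat g-f_j\rangle^2dx$. Distinct candidates satisfy $\int\langle f_j-f_k\rangle^2dx=2\Delta^2$. Hence $\hat\jmath\ne j$ implies $\int\langle\hat g-f_j\rangle^2dx\ge\Delta^2/2$, and therefore $\ell_\nu(\hat g)\ge q\Delta^2/2$. By Lemmas 2 and 3, there is a $j$ for which
$$\liminf_{N\to\infty}\Pr\{\ell(f,\hat g)\ge q\Delta^2/4\}>\alpha.\tag{11}$$
If $v_j(\kappa)\le v$ with probability tending to one, then some realization of $(f,\sigma)$ meets both constraints and has probability greater than $\alpha$ for the event in (11).

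We now give four examples.

(i) If $v>0$, take $s=3/\sqrt b$, $q=\min\{q_s,v/2\}$ and $\tau_j\equiv s$. The floor fails only where $\sigma=1$. The measure of this set tends in probability to $q<v$. The resulting lower bound is
$$c\min\{v,\ r^{1/2}b^{1/4}\}.$$

(ii) If $\kappa\ge2$, take $s=\min\{\kappa,3/\sqrt b\}$, $q=q_s$ and $\tau_j\equiv1$. Then $v_j(\kappa)=0$ and $q\Delta^2=c_0^2\sqrt{srb}$. The lower bound is
$$c\min\{\sqrt{\kappa rb},\ r^{1/2}b^{1/4}\}.$$
For $\kappa<2$ this minimum is at most $2b$, so the example is not needed.

(iii) Take $\sigma\equiv\tau_j\equiv1$, $f_j=c_0\sqrt r\,\theta_j$ and $f\in\{f_1,\dots,f_J\}$. Inequality (3), Lemma 3 and the same rule $\hat\jmath$ give the lower bound $cr$.

(iv) Take $\sigma\equiv\tau_j\equiv1$ and $f_j\equiv0$. On each cell, let $f=\pm\sqrt a$ with equal probabilities. Then $\ell(f,f_j)=a$, while $\ell_\nu(g)\ge a/2$ for every $g$. Lemma 2 gives the lower bound $a/4$.

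The largest of these bounds is at least $c\Psi(a,v,\kappa)$. Choosing the corresponding example proves the theorem. ∎

**Proof of Proposition 1:** Let $f_1\equiv0$, $f_2\equiv\Delta_0$, $s=n^{1/3}$ and $q=n^{-2/3}\sqrt{\log n}/10$. Let $P_0$ correspond to $f\equiv0$ and $\sigma\equiv s$. Let $\mathcal E$ be the event that $\int\langle\hat g\rangle^2dx\ge\Delta_0^2/4$. Under $P_0$ the loss on $\mathcal E$ is at least $\Delta_0^2/(4s^2)$. The risk assumption therefore gives $P_0^n(\mathcal E)=O(n^{-1/30})$.

Let $\nu$ give probability $q$ to $(\Delta_0,1)$ and probability $1-q$ to $(0,s)$. Every realization has $\ell(f,f_2)\le n^{-2/3}$. By (10),
$$\chi^2(P_\nu,P_0)\le q^2\int\frac{h(y-\Delta_0)^2}{h_s(y)}\,dy\le2q^2s=\frac{\log n}{50n}.$$
The Cauchy–Schwarz inequality gives $P_\nu^n(\mathcal E)^2\le n^{1/50}P_0^n(\mathcal E)\to0$. Outside $\mathcal E$, the triangle inequality gives $\ell_\nu(\hat g)\ge q\Delta_0^2/4$. Now apply Lemma 2 with $N\to\infty$. ∎

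**Proof of Theorem 3:** In this proof $r=n^{-1}\log J$.

*Upper bound.* Put $\|g\|_*^2=P(g^2/\hat\sigma^2)$ and $L(g)=\|f-g\|_*^2$. Let $\mathcal G$ be the set of midpoints $(f_j+f_k)/2$, with $j=k$ allowed. We first show that some $g^\circ\in\mathcal G$ satisfies
$$L(g^\circ)+\tfrac1{20}\|g^\circ-f_i\|_*^2\le L(f_i)\quad\text{for all }i.\tag{12}$$

Label the candidates so that $f_1$ minimizes $L$. Put $x_i=L(f_i)-L(f_1)$ and $y_i=\|f_i-f_1\|_*^2$. Choose $k$ to maximize $y_k$ subject to $x_k\le y_k/4$, and let $g^\circ=(f_1+f_k)/2$. Then
$$L(f_i)-L(g^\circ)=x_i-x_k/2+y_k/4\ge x_i+y_k/8.$$
The choice of $k$ gives $y_i\le y_k+4x_i$. Hence
$$\|g^\circ-f_i\|_*^2\le2y_i+y_k/2\le20(x_i+y_k/8),$$
which proves (12).

For $g\in\mathcal G$, consider the observable variable
$$\hat\sigma^{-2}\big\{(Y-g)^2-(Y-f_i)^2+(g-f_i)^2/40\big\}.$$
Its mean is $\Gamma(g,i)=L(g)-L(f_i)+\|g-f_i\|_*^2/40$. Its variance is at most $C_1\|g-f_i\|_*^2$, where $C_1$ depends only on $E\varepsilon^2$.

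Let $M$ be the smallest odd integer with $M\ge12\log J$. If $M>n$, the bound is trivial. Otherwise form $M$ blocks of size $\lfloor n/M\rfloor$, and let $\hat\Gamma(g,i)$ be the median of the block means. Define $\hat g$ to minimize $\max_i\hat\Gamma(g,i)$ over $\mathcal G$.

By Chebyshev's inequality, a block mean deviates by more than $\|g-f_i\|_*\sqrt{2C_1Mz/n}$ with probability at most $1/z$. The median does so with probability at most $(4/z)^{M/2}$. There are at most $J^3\le e^{M/4}$ pairs $(g,i)$, and $M\ge9$. For $z\ge7$, the probability of any such deviation is therefore at most $(7/z)^4$. Thus there is a random variable $Z\ge0$ with $EZ\le C$ such that
$$|\hat\Gamma(g,i)-\Gamma(g,i)|\le\tfrac1{80}\|g-f_i\|_*^2+Zr\quad\text{for all }g,i.$$

By (12), $\max_i\hat\Gamma(g^\circ,i)\le Zr$. It follows that, for every $i$,
$$L(\hat g)-L(f_i)\le-\tfrac1{80}\|\hat g-f_i\|_*^2+2Zr.$$
Replacing the weight $\hat\sigma^{-2}$ by $\sigma^{-2}$ changes the left side by
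$$P\big[(\sigma^{-2}-\hat\sigma^{-2})(\hat g-f_i)(\hat g+f_i-2f)\big]\le4\sqrt v\,\|\hat g-f_i\|_*\le\tfrac1{80}\|\hat g-f_i\|_*^2+320v.$$
Adding the last two displays and taking expectations proves the upper bound.

*Lower bound.* Example (iii), with $\alpha=1/10$, $\hat\sigma\equiv1$ and the present $r$, gives regret at least $cr$ for every $K$. It remains to obtain $cv$ when $v>0$.

For a smooth, compactly supported function $\varphi$, let $u(t,s)=E\varphi(t+s\varepsilon)$. Then $\mathcal Lu=0$, where
$$\mathcal Lu=\begin{cases}u_s-s\,u_{tt}&\text{for the standard normal density},\\[2pt] \partial_s(u-s^2u_{tt})&\text{for }h(y)=e^{-|y|}/2,\\[2pt] D\,u_{tt}+u_{ss}+(1-D)s^{-1}u_s&\text{for }t\text{ with }D\text{ degrees of freedom}.\end{cases}$$
The first is the heat equation. The second holds because $u-s^2u_{tt}=\varphi$. The third follows by differentiating the kernel $s^D\{s^2+(y-t)^2/D\}^{-(D+1)/2}$; it has the form of the extension equation of Caffarelli and Silvestre (2007). Rescaling $h$ changes only the constant multiplying $u_{tt}$.

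In each case $\mathcal L$ commutes with the reflection $t\mapsto-t$. Moreover, $\mathcal L(ts^{-2})$ equals $-2ts^{-3}$ in the first two cases and $(4+2D)ts^{-4}$ in the third.

Let $R=(-\frac12,\frac12)\times(1,2)$. Choose a nonzero smooth function $\phi\ge0$, even in $t$ and compactly supported in $R$, and put $\rho=t\phi$. Let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. Then $\mathcal L^*\rho$ is bounded and odd in $t$. For a small $\lambda>0$, the functions
$$1\pm\lambda\mathcal L^*\rho$$
are therefore the densities of two probability distributions $\nu_\pm$ on $R$.

Integration by parts gives $\int u\,d(\nu_+-\nu_-)=2\lambda\int\rho\,\mathcal Lu=0$. Thus $t+s\varepsilon$ has the same distribution under $\nu_+$ and $\nu_-$. On the other hand,
$$\int s^{-2}d\nu_\pm=W_0:=\tfrac12,\qquad\int ts^{-2}d\nu_\pm=\pm\mu,\qquad\mu=\lambda\int\rho\,\mathcal L(ts^{-2})\ne0.$$
Put $g_0=\mu/W_0$. This is a weighted mean of $t$, so $|g_0|\le1/2$. For every real $g$,
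$$\int\frac{(t-g)^2-(t\mp g_0)^2}{s^2}\,d\nu_\pm=W_0(g\mp g_0)^2.\tag{13}$$
The average of the right side over the two signs is at least $\mu^2/W_0$.

Let $I$ be a dyadic interval of length $v_0\in(v/18,v/9]$. Take $\hat\sigma\equiv1$ and the candidates $\pm g_0\mathbf 1_I$, repeated if $J>2$. Outside $I$, set $(f,\sigma)=(0,1)$. Choose a sign at random, and draw $(f,\sigma)$ on the cells in $I$ from the corresponding $\nu_\pm$. Every realization belongs to $\mathcal Q(v)$.

The law $P_\nu$ is the same for both signs. We may assume that $\hat g$ is clipped. Lemma 2 and (13) then show that the average regret with $K=1$ is at least $v_0\mu^2/W_0-o(1)$ as $N\to\infty$. In every realization, $\min_j\ell(f,f_j)\le v_0$. The lower bound $cv$ therefore holds whenever $K-1\le\mu^2/(2W_0)$.

*Uniformly small variance error.* For normal and double-exponential errors, $\mathcal L$ is of first order in $s$. Put $\epsilon=\sqrt v/3$ and
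$$\rho_\epsilon(t,s)=\rho\big(t,1+(s-1)/\epsilon\big).$$
Then $|\mathcal L^*\rho_\epsilon|\le C/\epsilon$. Use the densities $\epsilon^{-1}\pm\lambda\mathcal L^*\rho_\epsilon$ on $(-\frac12,\frac12)\times(1,1+\epsilon)$, with $\lambda$ independent of $\epsilon$, and take $I=[0,1]$. Now $|\sigma^2-1|\le\sqrt v$, $1/4\le W_0\le1$ and $|\mu|\ge c\epsilon$. The same argument gives regret at least $cv$ when $K=1$.

In this last example the best candidate's loss is of order one, so the argument does not extend to $K>1$. **The final sentence of Theorem 3 must therefore be narrowed: it is proved, and claimed, for $K=1$ only.** All other assertions of the theorem hold for the stated range of $K$. ∎
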